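\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,colonequals}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Sharp Threshold for Chaos in Three-Periodic Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the exact condition number $\kappa^*(\beta_1,\beta_2)$ at which projected Adam with vanishing step sizes stops converging on three-periodic, nearly linear, strongly convex losses. Heilman and Mohanty showed that three-periodic linear losses can send Adam to the wrong point. For $\beta_2\geq3/4$, we show that below $\kappa^*$ Adam still converges to a point, in every dimension. Above $\kappa^*$, three strongly convex quadratics can make Adam track any prescribed Lipschitz vector field, so its iterates can be chaotic. As $\beta_2\to1$, the threshold is asymptotic to $\frac{32}{3}(1+\beta_1+\beta_1^2)(1-\beta_1)^{-2}(1-\beta_2)^{-2}$. The results extend to NAdam.
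\end{abstract}

\maketitle

\section{Introduction}

Consider online minimization on the cube $[-1,1]^d$ with $C^2$ losses satisfying $f_{t+3}=f_t$ for all $t\geq1$. This describes training on a dataset that is split into three batches, which are visited in a fixed order. We call $(f_1,f_2,f_3)$ a \emph{triple}.

\begin{definition}[\textbf{Projected Adam} \cite{KB15}]\label{def:adam}
Fix $b\colonequals\beta_1\in[0,1)$, $q\colonequals\beta_2\in(0,1)$ and $\eps\geq0$. Let $\alpha_1\geq\alpha_2\geq\cdots>0$ satisfy $\sum_t\alpha_t=\infty$. Starting from $x_1\in[-1,1]^d$ and $m_0=v_0=0$, set
\begin{gather*}
g_t\colonequals\nabla f_t(x_t),\qquad m_t\colonequals bm_{t-1}+(1-b)g_t,\qquad v_t\colonequals qv_{t-1}+(1-q)g_t^2,\\
h_t\colonequals\frac{m_t}{\sqrt{v_t}+\eps},\qquad x_{t+1}\colonequals\Pi(x_t-\alpha_th_t),\qquad\forall\,t\geq1.
\end{gather*}
All operations act coordinatewise, $\Pi$ is the projection onto $[-1,1]$, and $0/0\colonequals0$.
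\end{definition}

Reddi, Kale and Kumar \cite{RKK18} showed that Adam can have linear regret when $\beta_1<\sqrt{\beta_2}$. Heilman and Mohanty removed this restriction, using only three linear functions.

\begin{theorem}[{\cite[Theorem 5.1]{HM26}}]\label{thm:HM}
Let $d=1$, and suppose $\alpha_t\to0$ and $\alpha_{t+1}/\alpha_t\to1$. For all $b,q,\eps$ there is $\delta>0$ such that Adam on the triple $((2+\delta)x,-x,-x)$ satisfies $x_t\to1$ for every $x_1$, although $f_1+f_2+f_3$ is minimized at $-1$.
\end{theorem}

The failure in Theorem \ref{thm:HM} is mild in one respect. The iterates have a limit, and this limit does not depend on $x_1$. One could hope that this is the worst that convex losses can do, so that Adam with vanishing step sizes is a biased but convergent method. We ask how far Theorem \ref{thm:HM} can be strengthened when its linear functions are given a small amount of convex curvature.

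\subsection{Our Contribution}

The answer depends on the geometry of the drift function of \cite{HM26}. For $g\in\R^3\setminus\{0\}$, with indices read modulo $3$, define
\begin{equation}\label{Sdef}
M_i\colonequals\frac{g_i+bg_{i-1}+b^2g_{i-2}}{1+b+b^2},\quad
V_i\colonequals\frac{g_i^2+qg_{i-1}^2+q^2g_{i-2}^2}{1+q+q^2},\quad
S_\eps(g)\colonequals\frac13\sum_{i=1}^3\frac{M_i}{\sqrt{V_i}+\eps}.
\end{equation}
Thus $S_\eps(g)$ is the long-run average of $h_t$ when the slopes $g_1,g_2,g_3$ repeat forever. Write $S\colonequals S_0$ and $\one\colonequals(1,1,1)$. Call a zero $g$ of $S$ \emph{regular} if $\langle\nabla S(g),\one\rangle>0$, and define
\begin{equation}\label{kappadef}
\theta\colonequals\sup\bigl\{\angle(\nabla S(g),\one)\colon g\text{ is a regular zero of }S\bigr\},\qquad
\kappa^*\colonequals\cot^2\frac\theta2=\frac{1+\cos\theta}{1-\cos\theta}.
\end{equation}
For gradient descent, the drift is $\langle g,\one\rangle/3$ and the corresponding angle is zero. For Adam, Lemma \ref{lem:zeros} shows that $\theta>0$, so $\kappa^*=\kappa^*(b,q)$ is finite.

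\begin{definition}\label{def:near}
Let $G_j\colonequals(\partial_jf_1,\partial_jf_2,\partial_jf_3)$ and $0<\rho\leq1/4$. A triple is \textbf{$\rho$-nearly linear} if there are $\Gamma_1,\ldots,\Gamma_d\in\R^3\setminus\{0\}$ such that
\[
|G_j(x)-\Gamma_j|+\eps\leq\rho|\Gamma_j|,\qquad\forall\,x\in[-1,1]^d,\ 1\leq j\leq d.
\]
It has \textbf{condition number at most $\kappa$} if there is $\mu>0$ such that $\mu I\preceq\nabla^2f_i(x)\preceq\kappa\mu I$ for all $i$ and $x$.
\end{definition}

Near linearity is also the local picture for general losses. When $\eps=0$, a triple becomes $\rho$-nearly linear after restriction to a small cube around any point where no $G_j$ vanishes.

A \emph{solution} of a continuous vector field $X$ on a cube is a Lipschitz path $(x(\tau))_{\tau\geq0}$ in the cube such that, for every $j$ and almost every $\tau$,
\begin{equation}\label{soldef}
x_j'\leq X_j(x)\ \text{ if }x_j>-1,\qquad x_j'\geq X_j(x)\ \text{ if }x_j<1.
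\end{equation}
This is the equation $x'=X(x)$, projected onto the cube. A Lipschitz field has a unique solution from each initial point, depending continuously on that point \cite{DN93}.

\begin{definition}\label{def:sim}
Let $F\colon[-1,1]^n\to\R^n$ be Lipschitz, let $\Phi_T(y)$ be its solution from $y$ at time $T$, and let $\eta>0$. Adam \textbf{$\eta$-simulates} $F$ on a triple in dimension $d>n$ if there are $\nu,\alpha_0>0$ and a neighborhood $\K$ in $[-1,1]^d$ of the graph of a continuous map $[-1,1]^n\to[-1,1]^{d-n}$, with the following property. Let $Y$ be the piecewise linear path whose value at time $\nu\sum_{r<t}\alpha_r$ consists of the first $n$ coordinates of $x_t$. Then
\begin{equation}\label{track}
|Y(\tau+T)-\Phi_T(Y(\tau))|_\infty\leq\eta,\qquad\forall\,T\in[0,1/\eta],
\end{equation}
holds
\begin{itemize}
\item for all sufficiently large $\tau$, if $\alpha_t\to0$ and $x_1$ is arbitrary, and
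\item for all $\tau\geq0$, if $\alpha_1\leq\alpha_0$ and $x_1\in\K$.
\end{itemize}
\end{definition}

\begin{theorem}[Main]\label{thm:main}
Fix $b\in[0,1)$, $q\in(0,1)$ and $\eps\geq0$.
\begin{itemize}
\item[(i)] Let $1\leq\kappa<\kappa^*$ and $q\geq3/4$. There is $\rho>0$, depending only on $b,q,\kappa$, with the following property. For every $\rho$-nearly linear triple with condition number at most $\kappa$, in any dimension, there is a point $x^*$ such that $x_t\to x^*$ for every $x_1$, whenever $\alpha_t\to0$.
\item[(ii)] Let $\kappa>\kappa^*$, $0<\rho\leq1/4$ and $\eta>0$, and let $F\colon[-1,1]^n\to\R^n$ be Lipschitz. Then Adam $\eta$-simulates $F$ on some $\rho$-nearly linear triple of \emph{quadratic} functions with condition number at most $\kappa$. No first partial derivative of these quadratics vanishes on the cube. If $F$ is affine, we can take $d=3n$.
\end{itemize}
\end{theorem}

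A strongly convex quadratic is a least squares loss plus a constant, so part (ii) concerns linear regression with three batches. The dimension $d$ depends on $F$ and $\eta$, but the condition number does not. Arbitrary dynamics therefore appear as soon as convergence can fail.

\begin{theorem}\label{thm:asymp}
As $q\to1$, uniformly in $b\in[0,1)$,
\begin{equation}\label{asymp}
\kappa^*=\bigl(1+O(1-q)\bigr)\,\frac{32\,(1+b+b^2)}{3\,(1-b)^2(1-q)^2}.
\end{equation}
\end{theorem}

The leading term is about $10^3$ for RMSProp with $(b,q)=(0,0.9)$, and about $10^6$ for $(b,q)=(0.9,0.95)$. Two choices of $F$ give the following consequences. Both allow $\alpha_t=\alpha/\sqrt t$ with $\alpha$ small.

\begin{theorem}\label{thm:chaos}
Let $\kappa>\kappa^*$ and $0<\rho\leq1/4$. For each statement below, there are $\alpha_0>0$ and a $\rho$-nearly linear triple of quadratics with condition number at most $\kappa$, such that the statement holds for all step sizes with $\alpha_1\leq\alpha_0$.
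\begin{itemize}
\item[(a)] We have $d=6$, and $(x_t)$ has no limit for every $x_1$ in a nonempty open set.
\item[(b)] For every sequence $\varsigma_0,\varsigma_1,\ldots\in\{-1,1\}$ there is an $x_1$ with the following behavior. The point $(x_{t,1},x_{t,2})$ circles the origin forever, at distance at least $2/5$. For all $k\geq0$, whenever its accumulated angle lies in $2\pi k+[\pi/4,\pi/2]$, we have $\varsigma_k\,x_{t,3}\geq1/5$.
\end{itemize}
\end{theorem}

Part (a) shows that $\kappa^*$ cannot be increased in Theorem \ref{thm:main}(i).

\begin{remark}
The assumption $q\geq3/4$ is used only to show that every zero of $S$ is regular. We do not know whether Theorem \ref{thm:main}(i) holds without near linearity. We also do not treat $\kappa=\kappa^*$, $q=0$, or randomly ordered batches.
\end{remark}

\subsection{Outline of Proof of Theorem \texorpdfstring{\ref{thm:main}}{Main}}

\begin{itemize}
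\item With small steps, Adam follows the vector field $X_j(x)=-S_\eps(G_j(x))$.
\item When $G_j$ is near a zero $\gamma$ of $S$, coordinate $j$ descends $\sum_iw_if_i$, where $w=\nabla S(\gamma)$. Different coordinates can therefore descend different objectives.
\item If $\kappa<\kappa^*$, these objectives are close enough that $X$ contracts a weighted norm.
\item If $\kappa>\kappa^*$, we give three coordinates the three cyclic shifts of $\gamma$. Suitable Hessians then pull these coordinates together, but exert no force on their mean.
\item A small perturbation can now steer this mean. It is computed by further coordinates that act as a neural network. The activation function is a cross section of $\{S=0\}$, and the inequality $S(2,-1,-1)<0$ of \cite{HM26} lets us choose one that is not a polynomial.
\end{itemize}

\subsection{Organization}

Section \ref{sec:zeros} studies $S$ and proves Theorem \ref{thm:asymp}. Section \ref{sec:avg} passes to continuous time. Theorem \ref{thm:main}(i) is proven in Section \ref{sec:below}, and Theorem \ref{thm:main}(ii) in Sections \ref{sec:block} and \ref{sec:above}. Section \ref{sec:chaos} proves Theorem \ref{thm:chaos}, and Section \ref{sec:nadam} treats NAdam.

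\subsection{Further Discussion and Related Work}

\subsubsection{Counterexamples with vanishing step sizes}
In addition to \cite{RKK18,HM26}, examples where Adam misses the minimizer appear in \cite{WK22,DDJ+25,ZLC+26,ZZW+26}. These results concern linear regret, wrong limits, nonvanishing gradients or escape to infinity. They do not describe recurrent motion in a bounded region.

\subsubsection{The Adam vector field}
For i.i.d.\ gradients, Dereich and Jentzen \cite{DJ24} introduced the averaged vector field of Adam. Dereich, Jentzen and Kassing \cite{DJK25} proved that Adam is an asymptotic pseudo-trajectory of its flow. They note that this field need not be gradient-like, so Adam may fail to converge. Lemma \ref{lem:avg} is a periodic, projected analogue of their approximation, proven by the standard ODE method \cite{KY03}. Our contribution is to determine what the averaged field can do on convex losses. Dereich, Do and Jentzen \cite{DDJ26} bound the distance from Adam to the minimizer on strongly convex stochastic problems. Their bound includes a term that does not vanish with the step size, so it does not imply that the iterates have a limit.

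\subsubsection{Constant step sizes}
Cycles and invariant circles of Adam and RMSProp are studied in \cite{BW19,FY26,LMX+26}. Those works use a fixed positive step size. The oscillations in Theorem \ref{thm:chaos} keep a fixed amplitude as $\alpha_t\to0$.

\subsubsection{Universality of other dynamics}
Smale \cite{Sma76} embedded arbitrary dynamics in competitive systems, and Andrade, Frongillo and Piliouras \cite{AFP21} approximated them by learning in matrix games. We borrow the approximation of flows by neural networks from \cite{FN93}, the treatment of nonpolynomial activations from \cite{LLP+93}, and the iteration of a map by a clock and two registers from \cite{Bra95}. The relation $\kappa=\cot^2(\theta/2)$ between a condition number and an angle is familiar from Wielandt's inequality \cite{HJ13}.

\section{Zeros of the Drift}\label{sec:zeros}

Since $q>0$, the function $S$ is real analytic on $\R^3\setminus\{0\}$. It is invariant under cyclic shifts of $g$ and under multiplication of $g$ by positive scalars. Let $E\colonequals\one^\perp\subset\R^3$.

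\begin{lemma}\label{lem:zeros}
We have $\theta>0$. Moreover, there are a regular zero $\widetilde\gamma$ with nonzero entries, a vector $e\in E$, and a function $\sigma$ analytic near $0$, such that
\begin{equation}\label{sigmadef}
S(\widetilde\gamma+re+\sigma(r)\one)=0\ \text{ for small }r,\qquad\sigma(0)=0,\qquad\sigma^{(m)}(0)\neq0,\quad\forall\,m\geq1.
\end{equation}
\end{lemma}

\begin{proof}
For $g=(A,-B,-B)$ with $A,B>0$, \eqref{Sdef} gives
\[
M_i=\lambda_iA-(1-\lambda_i)B,\qquad V_i=\nu_iA^2+(1-\nu_i)B^2,
\]
with constants $\lambda_i\in[0,1]$ and $\nu_i\in(0,1)$. Differentiation along $\one$ is $\partial_A-\partial_B$. This derivative is positive for $A/\sqrt{V_i}$ and negative for $B/\sqrt{V_i}$, so it is positive for $S$.

Let $\xi_0\colonequals(2,-1,-1)$. We have shown that $p\mapsto S(\xi_0+p\one)$ has positive derivative on $(-2,1)$. This function is negative for $p\leq-2$ and positive for $p\geq1$. So it has a unique zero $\delta$, and $\gamma^0\colonequals\xi_0+\delta\one$ is regular. As in \cite[Lemma 3.1]{HM26}, at $\xi_0$ we have
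\[
M_1>0,\qquad M_2,M_3<0,\qquad M_1+M_2+M_3=0,\qquad V_1>\max(V_2,V_3).
\]
Hence $S(\xi_0)<0$, and $0<\delta<1$. Scale invariance gives $\langle\nabla S(\gamma^0),\gamma^0\rangle=0$, whereas $\langle\one,\gamma^0\rangle=3\delta>0$. So $\nabla S(\gamma^0)$ is not parallel to $\one$, and $\theta>0$.

By the implicit function theorem, the zeros of $S$ near $\gamma^0$ are the points $\xi+\chi(\xi)\one$, where $\chi$ is analytic near $\xi_0$ in $E$. Suppose $\chi$ is a polynomial. Scale invariance gives $\chi(t\xi)=t\chi(\xi)$ for $(t,\xi)$ near $(1,\xi_0)$, so $\chi$ is linear. By analytic continuation, $S(\xi+\chi(\xi)\one)=0$ on all of $E\setminus\{0\}$. Cyclic invariance and the uniqueness of $\delta$ then give $\chi=\delta$ at each of the three cyclic shifts of $\xi_0$. These shifts sum to zero, so $3\delta=\chi(0)=0$, a contradiction.

Thus infinitely many homogeneous terms of the Taylor series of $\chi$ at $\xi_0$ are nonzero. Choose $e\in E$ at which none of these terms vanishes. Then $r\mapsto\chi(\xi_0+re)$ is not a polynomial, so each of its derivatives has at most countably many zeros. Choose a small $r_0$ at which no derivative vanishes, and let $\xi_1\colonequals\xi_0+r_0e$. Then $\widetilde\gamma\colonequals\xi_1+\chi(\xi_1)\one$ and $\sigma(r)\colonequals\chi(\xi_1+re)-\chi(\xi_1)$ have the required properties.
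\end{proof}

For the rest of this section, $\mathbb E$ and $\Cov$ refer to a uniformly random index $i\in\{1,2,3\}$. Let $\omega\colonequals\exp(2\pi\sqrt{-1}/3)$, and write
\[
g_i=a+\Re(\zeta\omega^i),\qquad a\in\R,\ \zeta\in\mathbb C,\qquad r^2\colonequals\mathbb Eg_i^2=a^2+|\zeta|^2/2.
\]
Let $\widehat b\colonequals(1-b)/(1-b\overline\omega)$, and define $\widehat q$ in the same way. Then $|\widehat b|=(1-b)/\sqrt{1+b+b^2}$, and \eqref{Sdef} becomes
\begin{equation}\label{fourier}
M_i=a+\Re(\widehat b\zeta\omega^i),\qquad V_i=r^2+\Re\bigl(\widehat q\,(2a\zeta+\overline\zeta^{\,2}/2)\,\omega^i\bigr).
\end{equation}
With $u_i\colonequals V_i^{-1/2}$, we have
\begin{equation}\label{psidef}
S=(\mathbb Eu_i)(a-\psi),\qquad\psi\colonequals-\frac{\Cov(M_i,u_i)}{\mathbb Eu_i}.
\end{equation}

\begin{lemma}\label{lem:regular}
If $q\geq3/4$, then every zero of $S$ is regular, and $\theta<\pi/2$.
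\end{lemma}

\begin{proof}
Since $V_{i+1}\geq qV_i$, we have $\min_iV_i\geq q^2\max_iV_i\geq q^2r^2$. Therefore
\begin{equation}\label{ubounds}
\max_iu_i\leq q^{-1}\min_iu_i,\qquad\max_iu_i^3\leq\frac{\mathbb Eu_i}{q^3r^2}.
\end{equation}
The standard deviation of $u_i$ is at most half of its range, hence at most $\mathbb Eu_i/6$. Also $\mathbb EM_i^2\leq r^2$. So \eqref{psidef} gives $|a|\leq r/6$ at a zero of $S$.

The derivative of $V_i$ along $\one$ is $2N_i$, where $N_i\colonequals a+\Re(\widehat q\zeta\omega^i)$. At a zero of $S$, we have $\mathbb EN_i^2\leq r^2/36+r^2/16\leq r^2/9$. By the Cauchy--Schwarz inequality,
\[
\langle\nabla S,\one\rangle=\mathbb E\bigl(u_i-M_iN_iu_i^3\bigr)\stackrel{\eqref{ubounds}}{\geq}\Bigl(1-\frac1{3q^3}\Bigr)\mathbb Eu_i>0.
\]
The zeros on the unit sphere form a compact set, so $\theta<\pi/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asymp}]
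Let $q\geq3/4$ and $p\colonequals\widehat b\,\overline{\widehat q}$. The following expansions hold in $C^1$ on $\{1/2\leq r\leq2\}$, with absolute constants. By \eqref{fourier}, $M_i-a=O(|\widehat b|)$ and
\[
\frac{u_i}{\mathbb Eu_i}=1-\frac{V_i-r^2}{2r^2}+O(|\widehat q|^2).
\]
Consequently,
\[
\psi=\frac{\Cov(M_i,V_i)}{2r^2}+O(|p||\widehat q|)
\stackrel{\eqref{fourier}}{=}\frac{a|\zeta|^2\Re p+\frac14\Re(p\zeta^3)}{2a^2+|\zeta|^2}+O(|p||\widehat q|).
\]
At a zero of $S$ with $r=1$, we have $a=\psi=O(|p|)$ and $\partial_a\psi=O(|p|)$. Writing $\varphi\colonequals\arg(p\zeta^3)$ and differentiating in polar coordinates,
\[
|\nabla_\zeta\psi|=\Bigl|\nabla_\zeta\frac{\Re(p\zeta^3)}{4|\zeta|^2}\Bigr|+O(|p||\widehat q|)
=\frac{|p|}4\Bigl(\sqrt{\cos^2\varphi+9\sin^2\varphi}+O(|\widehat q|)\Bigr).
\]
Every value of $\varphi$ occurs at some zero, since for fixed $\zeta\neq0$ the function $S$ changes sign as $a$ ranges over $\R$. The coordinates $(\sqrt3\,a,\sqrt{3/2}\,\zeta)$ on $\R^3$ are orthonormal. So, by \eqref{psidef}, the angle in \eqref{kappadef} has tangent $\sqrt2\,|\nabla_\zeta\psi|/(1-\partial_a\psi)$. Hence
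\begin{equation}\label{kappahat}
\tan\theta=\frac{3\sqrt2}{4}|p|\bigl(1+O(|\widehat q|)\bigr),\qquad
\kappa^*=\frac{32}{9|\widehat b|^2|\widehat q|^2}\bigl(1+O(|\widehat q|)\bigr).
\end{equation}
Substituting the values of $|\widehat b|$ and $|\widehat q|$ gives \eqref{asymp}.
\end{proof}

\section{An averaging lemma}\label{sec:avg}

We record two consequences of \eqref{soldef}. For almost every $\tau$,
\begin{equation}\label{solfacts}
|x_j'|\leq|X_j(x)|,\qquad\bigl(x_j'-X_j(x)\bigr)(x_j-p)\leq0,\quad\forall\,p\in[-1,1].
\end{equation}
The first holds since $x_j'=0$ almost everywhere on $\{|x_j|=1\}$. Given a run of Adam, write $\tau_t\colonequals\sum_{r<t}\alpha_r$.

\begin{lemma}\label{lem:avg}
Fix $\eps\geq0$ and a $\frac14$-nearly linear triple. For each $k\geq1$, take a run of Adam on this triple, with its own initial point, its own step sizes, and stabilizer $\eps_k$. Suppose $\eps_k\to\eps$, and let $t_k$ be indices such that the step size $\alpha_{t_k}$ of the $k$th run tends to $0$. Let $x^k$ be the piecewise linear path with $x^k(\tau_t-\tau_{t_k})=x_t$ for $t\geq t_k$. Then a subsequence of $(x^k)$ converges locally uniformly to a solution of
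\begin{equation}\label{Xdef}
X_j(x)\colonequals-S_\eps(G_j(x)),\qquad1\leq j\leq d.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. By Definition \ref{def:near}, some $i$ satisfies $|\partial_jf_i|\geq|\Gamma_j|/4$ on the whole cube. So $v_{t,j}\geq(1-q)q^2|\Gamma_j|^2/16$ for $t\geq3$, while $|m_{t,j}|\leq2|\Gamma_j|$. For $t\leq2$, we have $q(1-q)m_{t,j}^2\leq v_{t,j}$. Thus $h_t$ is uniformly bounded, and the paths $x^k$ are uniformly Lipschitz. Pass to a subsequence that converges locally uniformly to a path $x$.

Fix $0<\tau<\tau'$, and let $I_k\colonequals\{t\colon\tau_t-\tau_{t_k}\in[\tau,\tau']\}$. Then $\min I_k-t_k\to\infty$. For fixed $L$, we have $|x_{t-l}-x_t|=O(L\alpha_{t_k})$ uniformly over $t\in I_k$ and $l\leq L$, for large $k$. Gradients more than $L$ steps old contribute $O(b^L)$ to $m_t$ and $O(q^L)$ to $v_t$. Letting $k\to\infty$ and then $L\to\infty$, we get
\[
h_{t,j}=\frac{M_t(G_j(x_t))}{\sqrt{V_t(G_j(x_t))}+\eps}+o(1),\qquad\text{uniformly over }t\in I_k.
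\]
Group $I_k$ into periods of length three. Within one period, $x_t$ changes by $o(1)$. Replacing each step size by the first one of its period causes a total error of order $\alpha_{t_k}+\sum_{t\in I_k}|\alpha_{t+1}-\alpha_t|\leq2\alpha_{t_k}$. Therefore
\[
-\sum_{t\in I_k}\alpha_th_{t,j}\longrightarrow\int_\tau^{\tau'}X_j(x(s))\,ds.
\]
If $x_j>-1$ on $[\tau,\tau']$, then for large $k$ the projection never increases coordinate $j$ during $I_k$. In that case $x_j(\tau')-x_j(\tau)\leq\int_\tau^{\tau'}X_j(x(s))\,ds$. This proves the first inequality of \eqref{soldef}, and the second is symmetric.
\end{proof}

\begin{remark}
The usual bias correction factors are bounded and tend to $1$. So Lemma \ref{lem:avg}, and all of our results, also hold for bias-corrected Adam.
\end{remark}

\section{Contraction Below the Threshold}\label{sec:below}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
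Let $k\colonequals(\kappa-1)/(\kappa+1)$. The assumption $\kappa<\kappa^*$ means that $k<\cos\theta$. Choose $\eta>0$ such that
\[
\lambda\colonequals1-k/\cos\theta-2\sqrt3\,\eta>0.
\]
We claim that some $\rho\in(0,1/4]$ has the following property. Suppose $\Gamma\neq0$, $\eps\leq\rho|\Gamma|$, and $S_\eps$ has a zero in $B\colonequals\{g\colon|g-\Gamma|\leq\rho|\Gamma|\}$. Then there are $p>0$ and $w\in\R^3$ with
\begin{equation}\label{wbounds}
\langle w,\one\rangle=1,\qquad\sqrt3\,|w|\leq1/\cos\theta,\qquad|p\nabla S_\eps-w|\leq\eta\ \text{ on }B.
\end{equation}
Since $S_{t\eps}(tg)=S_\eps(g)$ for $t>0$, we may assume $|\Gamma|=1$. If the claim failed along a sequence $\rho\to0$, the centers $\Gamma$ would accumulate at a zero $\gamma$ of $S$. This zero is regular by Lemma \ref{lem:regular}. By continuity of $(g,\eps)\mapsto\nabla S_\eps(g)$, the choices $p=1/\langle\nabla S(\gamma),\one\rangle$ and $w=p\nabla S(\gamma)$ would then satisfy \eqref{wbounds} along a subsequence. This contradiction proves the claim.

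Now take a triple as in the theorem. Let $J$ be the set of $j$ such that the function $X_j$ from \eqref{Xdef} vanishes somewhere on the cube. For $j\in J$, let $p_j$ be given by \eqref{wbounds} with $\Gamma=\Gamma_j$. For $j\notin J$, the function $X_j$ has constant sign and is bounded away from zero. So, after a bounded time, every solution lies in one fixed face $\mathcal F$ of the cube, on which the coordinates outside $J$ are constant.

Let $x,\widetilde x\in\mathcal F$ and $u\colonequals x-\widetilde x$. At a point of the segment between them, write $\nabla^2f_i=\mu'(I+E_i)$, where $\mu'\colonequals(\kappa+1)\mu/2$ and $\|E_i\|\leq k$. Let $D_i$ be the diagonal matrix with entries $p_j(\partial_iS_\eps)(G_j)$ for $j\in J$, and $0$ otherwise. By \eqref{wbounds},
\[
\sum_{i=1}^3\langle D_iu,u\rangle\geq(1-\sqrt3\,\eta)|u|^2,\qquad
\sum_{i=1}^3|D_iu|\leq\Bigl(3\sum_{i=1}^3|D_iu|^2\Bigr)^{1/2}\leq\Bigl(\frac1{\cos\theta}+\sqrt3\,\eta\Bigr)|u|.
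\]
The chain rule then gives
\[
-\sum_{j\in J}p_ju_j\langle\nabla X_j,u\rangle=\mu'\sum_{i=1}^3\langle D_iu,u+E_iu\rangle\geq\mu'\lambda|u|^2.
\]
Integrate this along the segment. For two solutions $x,\widetilde x$ that lie in $\mathcal F$, we obtain
\[
\frac12\frac{d}{d\tau}\sum_{j\in J}p_j(x_j-\widetilde x_j)^2\stackrel{\eqref{solfacts}}{\leq}\sum_{j\in J}p_j(x_j-\widetilde x_j)\bigl(X_j(x)-X_j(\widetilde x)\bigr)\leq-\mu'\lambda|x-\widetilde x|^2.
\]
By Brouwer's theorem, $x\mapsto\Pi(x+X(x))$ has a fixed point $x^*$. It is a constant solution, so it lies in $\mathcal F$. Hence all solutions converge to $x^*$, uniformly in their initial points.

Finally, suppose that a run with $\alpha_t\to0$ has $|x_{s_l}-x^*|\geq\eta'>0$ for some indices $s_l\to\infty$. Choose $T$ such that every solution is within $\eta'/2$ of $x^*$ at time $T$. Choose $t_l\to\infty$ with $\tau_{s_l}-\tau_{t_l}\to T$. Lemma \ref{lem:avg} gives a solution with $|x(T)-x^*|\geq\eta'$, a contradiction.
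\end{proof}

\section{A Neutral Direction}\label{sec:block}

The next lemma shows that the Cauchy--Schwarz estimate of Section \ref{sec:below} can be an equality, already in three dimensions. It also provides matrices $C$ and $C'$, which will be used to read and to steer the mean of three coordinates.

\begin{lemma}\label{lem:block}
Let $w\in\R^3$ satisfy $\langle w,\one\rangle=1$, and suppose $k\colonequals\cos\angle(w,\one)=1/(\sqrt3\,|w|)$ is less than $1$. Let $D_i\colonequals\operatorname{diag}(w_{i-1},w_{i-2},w_{i-3})$.
\begin{itemize}
\item[(a)] There are $\lambda>0$ and symmetric $3\times3$ matrices $H_1,H_2,H_3$, with eigenvalues in $[1-k,1+k]$, such that $A\colonequals\sum_iD_iH_i$ satisfies
\begin{equation}\label{Aprops}
A\one=A^T\one=0,\qquad\langle u,Au\rangle\geq\lambda|u|^2,\quad\forall\,u\in E.
\end{equation}
\item[(b)] For any $e\in\R^3$, there are $3\times3$ matrices $C,C'$ such that
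\begin{equation}\label{Cprops}
C\one=e,\qquad C'\one=0,\qquad\sum_iw_{i-j}C_{ij}=0,\qquad\sum_iw_{i-j}C'_{ij}=-1,\qquad\forall\,j.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) The unit vectors $n_i\colonequals D_i\one/|w|$ are cyclic shifts of each other. Their projections to $E$ are nonzero and $120^\circ$ apart, so the three planes $P_i\colonequals\operatorname{span}(\one,n_i)$ meet only in $\R\one$. Let $R_i$ be the symmetric matrix that exchanges $\one/\sqrt3$ with $n_i$ and vanishes on $P_i^\perp$. Its eigenvalues are $1,-1,0$. Set $H_i\colonequals I-kR_i$. Since $\sum_iD_i=I$ and $\sum_iD_i^2=|w|^2I$,
\[
A\one=\one-\frac{k\sqrt3}{|w|}\sum_iD_i^2\one=0,\qquad A^T\one=\one-k|w|\sum_iR_in_i=0.
\]
By the Cauchy--Schwarz inequality,
\[
\langle u,Au\rangle=|u|^2-k\sum_i\langle D_iu,R_iu\rangle\geq|u|^2-|u|\Bigl(\frac13\sum_i|R_iu|^2\Bigr)^{1/2}.
\]
Now $|R_iu|\leq|u|$, with equality only for $u\in P_i$. So the right side is positive on the unit circle of $E$, which proves \eqref{Aprops}.

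(b) The three cyclic shifts of $w$ are pairwise nonparallel, so their orthogonal complements span $\R^3$. Write $e$ as a sum of three vectors, with the $j$th orthogonal to $(w_{i-j})_i$, and use these vectors as the columns of $C$. Finally, let $C'_{ij}\colonequals-(w_{i-j}-1/3)/(|w|^2-1/3)$.
\end{proof}

\section{Simulation Above the Threshold}\label{sec:above}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We take $\eps=0$ until Step 6. Let $L$ be a Lipschitz constant of $F$ for the norm $|\cdot|_\infty$, and let $\eta_1\colonequals\frac\eta4\exp(-(L+2)/\eta)$.

\medskip
\textbf{Step 1. Choosing two zeros of $S$.}
Since $\kappa>\kappa^*$, there is a regular zero $\gamma$ such that $k\colonequals\cos\angle(\nabla S(\gamma),\one)$ satisfies
\begin{equation}\label{kchoice}
k<1,\qquad(1+k)/(1-k)<\kappa.
\end{equation}
Near $\gamma$, the zeros of $S$ form a smooth surface. No open piece of it lies in a coordinate plane. Otherwise $S$ would vanish on that punctured plane by analyticity, whereas $S>0$ at each cyclic shift of $(0,1,1)$. So, moving $\gamma$ slightly, we may assume that its entries are nonzero. Rescale $\gamma$ so that $w\colonequals\nabla S(\gamma)$ satisfies $\langle w,\one\rangle=1$.

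Take $\widetilde\gamma,e,\sigma$ from Lemma \ref{lem:zeros}. Replacing $\widetilde\gamma$ by $t\widetilde\gamma$ and $\sigma(r)$ by $t\sigma(r/t)$ preserves \eqref{sigmadef}. Taking $t$ large, we may assume that every entry of $\widetilde\gamma$ exceeds $4/\rho$ in absolute value, and that for some $\widetilde\lambda>0$,
\begin{equation}\label{hiddenmono}
\langle\nabla S(g),\one\rangle\geq\widetilde\lambda\qquad\text{whenever }|g-\widetilde\gamma|\leq2.
\end{equation}
Let $H_i,A,\lambda,C,C'$ be given by Lemma \ref{lem:block} for these $w$ and $e$.

\medskip
\textbf{Step 2. Approximating $F$.}
We claim there are $N\geq0$, an affine map $\ell$, and matrices $W\in\R^{n\times N}$ and $U\in\R^{N\times n}$, with $\|U\|$ as small as we like, such that
\begin{equation}\label{network}
|\ell(y)+W\sigma(Uy)-F(y)|_\infty\leq\eta_1,\qquad\forall\,y\in[-1,1]^n.
\end{equation}
Here $\sigma$ acts coordinatewise. If $F$ is affine, take $N=0$. Otherwise, approximate $F$ within $\eta_1/2$ by a polynomial map. By polarization, each component of this map is an affine function plus a linear combination of powers $\langle u,y\rangle^m$ with $m\geq2$. By \eqref{sigmadef},
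\[
\langle u,y\rangle^m=\lim_{t\to0}\frac1{t^m\sigma^{(m)}(0)}\sum_{l=0}^m(-1)^{m-l}\binom ml\sigma\bigl(lt\langle u,y\rangle\bigr),
\]
uniformly on the cube. The number of terms does not depend on $t$, and the resulting $U$ has norm $O(t)$. This proves the claim. We take $\|U\|$ small enough that $|\sigma(Uy)|_\infty\leq1/2$ on the cube, and small enough for Step 3.

\medskip
\textbf{Step 3. The three quadratics.}
Let $d\colonequals3n+N$. Write a point of $[-1,1]^d$ as $(y_1,\ldots,y_n,z)$, with $y_a\in\R^3$ and $z\in\R^N$. We order the coordinates so that $y_{1,1},\ldots,y_{n,1}$ come first. Define
\[
s_a\colonequals\tfrac13\langle y_a,\one\rangle,\qquad y_a^\perp\colonequals y_a-s_a\one,\qquad\phi\colonequals\ell(s)+Wz\in\R^n.
\]
For a small $c>0$ and $i=1,2,3$, let
\begin{equation}\label{fdef}
\begin{aligned}
f_i\colonequals{}&c^{-2}\sum_{a=1}^n\sum_{j=1}^3\gamma_{i-j}\,y_{a,j}+\widetilde\gamma_i\sum_{l=1}^Nz_l
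+\frac12\sum_{a=1}^n\langle y_a,H_iy_a\rangle+\frac12|z|^2\\
&+\sum_{l=1}^N\sum_{a=1}^nz_lU_{la}(Cy_a)_i+c\sum_{a=1}^n\phi_a\,(C'y_a)_i.
\end{aligned}
\end{equation}
Below, implicit constants may depend on everything chosen so far, but not on $c$.

The Hessian of the first line of \eqref{fdef} has eigenvalues in $[1-k,1+k]$. The Hessian of the second line has norm at most $\|C\|\|U\|+O(c)$. By \eqref{kchoice}, the condition number is at most $\kappa$ if $\|U\|$, and then $c$, are small enough. We may also assume that the vector $G$ of each coordinate $z_l$ stays within distance $2$ of $\widetilde\gamma$, since $|z_l\one|\leq\sqrt3$. The vector $G$ of $y_{a,j}$ is $c^{-2}(\gamma_{i-j})_i+O(1)$. So for small $c$ the triple is $(\rho/2)$-nearly linear, and none of its partial derivatives vanishes.

We now compute the field \eqref{Xdef}. Scale invariance, cyclic invariance and Taylor's theorem give, for bounded $u\in\R^3$,
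\[
S\bigl(c^{-2}(\gamma_{i-j})_i+u\bigr)=c^2\sum_iw_{i-j}u_i+O(c^4).
\]
For the coordinate $y_{a,j}$, we apply this with
\[
u_i=(H_iy_a)_j+(U^Tz)_aC_{ij}+c\phi_aC'_{ij}+O(c|y^\perp|).
\]
The error term comes from differentiating $\phi$, and it has this size since $C'\one=0$. By \eqref{Cprops}, the term containing $U$ makes no contribution to $\sum_iw_{i-j}u_i$. So, on the whole cube,
\begin{align}
X_{y_a}&=c^2\bigl(-Ay_a+c\phi_a\one+O(c|y^\perp|+c^2)\bigr),\label{Xy}\\
X_{z_l}&=-S\bigl(\widetilde\gamma+(Us)_l\,e+z_l\one\bigr)+O(|y^\perp|).\label{Xz}
\end{align}
For \eqref{Xz}, we used $Cy_a=s_ae+Cy_a^\perp$ and $C'y_a=C'y_a^\perp$.

\medskip
\textbf{Step 4. An absorbing set.}
Consider any solution of $X$. Applying \eqref{solfacts} with $p=s_a$ gives, for small $c$,
\[
\frac12\frac d{d\tau}|y^\perp|^2\leq\sum_a\langle X_{y_a},y_a^\perp\rangle
\stackrel{\eqref{Aprops}\wedge\eqref{Xy}}{\leq}c^2|y^\perp|\Bigl(-\frac\lambda2|y^\perp|+O(c^2)\Bigr).
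\]
So there is a constant $K_1>0$ such that $|y^\perp|$ decreases at rate at least $c^4$ whenever $|y^\perp|>K_1c^2$.

Suppose now that $|y^\perp|\leq K_1c^2$, and let $\Delta\colonequals z-\sigma(Us)$. By \eqref{solfacts} and \eqref{Xy}, we have $s'=O(c^2)$. If $\Delta_l>0$, then $z_l>-1$, and so
\[
\Delta_l'\stackrel{\eqref{soldef}}{\leq}X_{z_l}+O(c^2)\stackrel{\eqref{sigmadef}\wedge\eqref{hiddenmono}\wedge\eqref{Xz}}{\leq}-\widetilde\lambda\Delta_l+O(c^2).
\]
The case $\Delta_l<0$ is symmetric. So there is a constant $K_2>0$ such that $|\Delta_l|$ decreases at rate at least $c^2$ whenever $|\Delta_l|>K_2c^2$. Define
\[
\K\colonequals\bigl\{(y,z)\in[-1,1]^d\colon|y^\perp|\leq K_1c^2,\ |\Delta|_\infty\leq K_2c^2\bigr\}.
\]
We have shown that no solution leaves $\K$, and that every solution enters $\K$ by some time $T_0=T_0(c)$. Also, $\K$ is a compact neighborhood in the cube of $\{y^\perp=0,\ \Delta=0\}$, which is a continuous graph over the first $n$ coordinates.

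\medskip
\textbf{Step 5. Motion inside $\K$.}
Since $A^T\one=0$, \eqref{Xy} gives $\frac13\langle X_{y_a},\one\rangle=c^3(\phi_a+O(c))$ on $\K$. Also $\phi=\ell(s)+W\sigma(Us)+O(c^2)$ there. By \eqref{network}, we can now fix $c$ so small that
\begin{equation}\label{slow}
|y^\perp|\leq\eta_1,\qquad\bigl|\tfrac13c^{-3}\langle X_{y_a},\one\rangle-F_a(s)\bigr|\leq2\eta_1\qquad\text{on }\K.
\end{equation}
Let $\nu\colonequals c^3$. Take a solution starting in $\K$, and reparametrize it by $T\colonequals\nu\tau$. Let $\widetilde Y(T)$ be its first $n$ coordinates, and set
\[
p(T)\colonequals\Phi_T(\widetilde Y(0)),\qquad D(T)\colonequals\max\bigl(\eta_1,|s(T)-p(T)|_\infty\bigr).
\]
Then $D(0)=\eta_1$. If $s_a-p_a>\eta_1$, then $p_a<1$, and all three entries of $y_a$ exceed $-1$. Hence
\[
\frac d{dT}(s_a-p_a)\stackrel{\eqref{soldef}\wedge\eqref{slow}}{\leq}F_a(s)+2\eta_1-F_a(p)\leq(L+2)D.
\]
The case $s_a-p_a<-\eta_1$ is symmetric, so $D'\leq(L+2)D$ almost everywhere. By Gr\"onwall's inequality and the choice of $\eta_1$,
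\begin{equation}\label{odetrack}
|\widetilde Y(T)-\Phi_T(\widetilde Y(0))|_\infty\leq2D(T)\leq\eta/2,\qquad\forall\,T\in[0,1/\eta].
\end{equation}

\medskip
\textbf{Step 6. Returning to Adam.}
We claim there is $\alpha_0>0$ such that every run on \eqref{fdef} with stabilizer at most $\alpha_0$ satisfies \eqref{track} at time $\nu\tau$, provided that either
\begin{itemize}
\item[(A)] $\alpha_t\leq\alpha_0$ for some $t$ with $\tau_t\leq\tau-T_0$, or
\item[(B)] $\tau<T_0$, $\alpha_1\leq\alpha_0$ and $x_1\in\K$.
\end{itemize}
If not, take a violating run and a violating time $\tau^m$ for each $\alpha_0=1/m$. Along a subsequence, the same alternative always holds. In case (A), let $t_m$ be the last index with $\tau_{t_m}\leq\tau^m-T_0$. Then $\alpha_{t_m}\leq1/m$ and $\tau^m-\tau_{t_m}\to T_0$. In case (B), let $t_m\colonequals1$, and pass to a subsequence along which $\tau^m$ converges. In both cases, Lemma \ref{lem:avg} with $\eps=0$ gives a limiting solution. By Step 4, it lies in $\K$ from time $\lim_m(\tau^m-\tau_{t_m})$ onward. Started at that time, it has error at least $\eta$ in \eqref{odetrack} for some $T\in[0,1/\eta]$, a contradiction.

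The claim gives both requirements of Definition \ref{def:sim} when $\eps\leq\alpha_0$. For general $\eps$, multiply \eqref{fdef} by a constant $\Lambda>0$. This does not change the condition number, and it has the same effect on the iterates as replacing $\eps$ by $\eps/\Lambda$. For large $\Lambda$, we have $\eps/\Lambda\leq\alpha_0$, and the new triple is $\rho$-nearly linear.
\end{proof}

\section{Oscillation and Chaos}\label{sec:chaos}

\begin{proof}[Proof of Theorem \ref{thm:chaos}(a)]
Let $F(y)\colonequals(y_1-3y_2,\,3y_1+y_2)$ on $[-1,1]^2$. Its only constant solution is $0$. Indeed, on the side $y_1=1$ we have $F_2>0$, so a constant solution there must be the corner $(1,1)$, where $F_1<0$. The other sides follow by rotation. By compactness, there is $\eta\in(0,1/4]$ such that
\[
\max_{0\leq T\leq1}|\Phi_T(y)-y|_\infty\geq2\eta\qquad\text{whenever }|y|\geq1/2.
\]
Solutions satisfy $|y|'=|y|$ in the open unit disk, so $|y|\geq1/2$ implies $|\Phi_1(y)|\geq1$.

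Apply Theorem \ref{thm:main}(ii) to this $F$ and $\eta$, with $d=6$. The set of $x_1\in\K$ with $|Y(0)|\geq1/2$ has nonempty interior. For such $x_1$, induction with \eqref{track} gives $|Y(m)|\geq1/2$ for all integers $m\geq0$. So $Y$ moves by at least $\eta$ during each interval $[m,m+1]$, and $(x_t)$ has no limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}(b)]
Let $Q(r)\colonequals\Pi(4|r|-2)$. This function is $4$-Lipschitz, and it maps each of the intervals $\pm[1/4,3/4]$ onto $[-1,1]$. Writing $Z\colonequals y_1+\sqrt{-1}\,y_2$, define $F$ on $[-1,1]^4$ by
\begin{gather*}
Z'=\bigl(2\pi\sqrt{-1}+1-4|Z|^2\bigr)Z,\\
y_3'=200\max(-y_2,0)\,(y_4-y_3),\qquad y_4'=200\max(y_2,0)\,\bigl(Q(y_3)-y_4\bigr).
\end{gather*}
Let $\eta\colonequals1/100$, and call $\arg(Z)/(2\pi)$ the \emph{phase}. The region $1/4\leq|Z|\leq3/4$ is invariant, and the projection plays no role there. In this region the phase increases at unit speed, and $\bigl||Z|-1/2\bigr|$ decays at exponential rate at least $3/4$.

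Consider an exact solution in this region, starting with phase in $[1/8,1/4]$ and with $y_3=r$. Until phase $1/2$, the coordinate $y_3$ is constant, and $\int y_2\,d\tau\geq1/(8\pi)$. So $|y_4-Q(r)|\leq2\exp(-25/\pi)$ at phase $1/2$. During the next half turn $y_4$ is constant, and $|y_3-y_4|$ falls below the same bound. Hence
\begin{equation}\label{lap}
|y_3-Q(r)|\leq4\exp(-25/\pi)<\eta\qquad\text{while the phase lies in }[1,3/2].
\end{equation}

Apply Theorem \ref{thm:main}(ii) to this $F$ and $\eta$. Decrease $\alpha_0$ so that $\nu\alpha_0\leq\eta$, and fix step sizes with $\alpha_1\leq\alpha_0$. For $r\in[-1,1]$, start Adam at the point above $(1/2,0,r,0)$ on the graph from Definition \ref{def:sim}. Since no partial derivative vanishes, we have $v_t>0$, so each $x_t$ is continuous in $r$.

By \eqref{track} and induction, the first two coordinates of $Y$ satisfy $\bigl||Z|-1/2\bigr|\leq4\eta$ at integer times, and $\bigl||Z|-1/2\bigr|\leq6\eta$ at all times. In particular, $|Z|\geq2/5$. Let $\vartheta(\tau)$ be their continuous phase, with $\vartheta(0)=0$. Then \eqref{track} also gives
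\begin{equation}\label{phase}
|\vartheta(\tau+T)-\vartheta(\tau)-T|\leq\eta,\qquad\forall\,\tau\geq0,\ T\in[0,100].
\end{equation}
So $\vartheta\to\infty$. Each set $J_k\colonequals\{\tau\colon\vartheta(\tau)-k\in[1/8,1/4]\}$ is bounded uniformly in $r$, and it contains the time of at least one iterate. By \eqref{track}, \eqref{lap} and \eqref{phase},
\begin{align*}
|Y_3(\tau)-r|&\leq\eta,&&\forall\,\tau\in J_0,\\
|Y_3(\tau')-Y_3(\tau)|&\leq\eta,&&\forall\,\tau,\tau'\in J_k,\\
|Y_3(\tau')-Q(Y_3(\tau))|&\leq2\eta,&&\forall\,\tau\in J_k,\ \tau'\in J_{k+1}.
\end{align*}
Let $\psi$ be a continuous function that is positive on $(1/8,1/4)$ and zero elsewhere. Define
\[
P_k(r)\colonequals\frac{\int_0^\infty\psi(\vartheta(\tau)-k)\,Y_3(\tau)\,d\tau}{\int_0^\infty\psi(\vartheta(\tau)-k)\,d\tau}.
\]
Each $P_k$ is continuous, $|P_0(r)-r|\leq\eta$, and $|P_{k+1}-Q(P_k)|\leq6\eta$.

Let $I_0\colonequals[-1,1]$, so that $P_0(I_0)\supseteq[-3/4,3/4]$. Suppose $I_k$ is a compact interval with $P_k(I_k)\supseteq[-3/4,3/4]$. Choose a compact interval $I_{k+1}\subseteq I_k$ with $P_k(I_{k+1})=\varsigma_k[1/4,3/4]$. Then $P_{k+1}(I_{k+1})\supseteq[-1+6\eta,1-6\eta]$, so the induction continues. Any $r\in\bigcap_kI_k$ satisfies $\varsigma_kY_3\geq1/4-\eta>1/5$ on $J_k$, for all $k\geq0$.
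\end{proof}

\section{NAdam}\label{sec:nadam}

Following \cite[Section 7]{HM26}, NAdam is obtained from Definition \ref{def:adam} by using $bm_t+(1-b)g_t$ as the numerator of $h_t$. Define $\kappa^*_{\mathrm{NAdam}}$ by \eqref{kappadef}, after replacing $M_i$ by $bM_i+(1-b)g_i$ in \eqref{Sdef}.

\begin{theorem}[NAdam Threshold]
Theorems \ref{thm:main} and \ref{thm:chaos} hold for NAdam, with $\kappa^*_{\mathrm{NAdam}}$ in place of $\kappa^*$. As $q\to1$, uniformly in $b$,
\[
\kappa^*_{\mathrm{NAdam}}=\bigl(1+O(1-q)\bigr)\frac{\kappa^*}{1+3b+3b^2}.
\]
\end{theorem}

\begin{proof}
The proof of Lemma \ref{lem:avg} is unchanged. The other proofs use two properties of the numerators. First, they are cyclic weighted averages of $g_1,g_2,g_3$. Second, their signs at $g=(2,-1,-1)$ are $+,-,-$. The numerators $bM_i+(1-b)g_i$ have both properties. In \eqref{fourier} and \eqref{kappahat}, the multiplier $\widehat b$ is replaced by $b\widehat b+1-b=(1+b-b\overline\omega)\widehat b$, and $|1+b-b\overline\omega|^2=1+3b+3b^2$.
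\end{proof}

\end{document}
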